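\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\wt}{\widetilde}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Strict Error Bounds for the Fourier Accountant \\
Using a Single Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Koskela, J\"alk\"o, Prediger and
Honkela for the Fourier accountant, which computes $(\veps,\delta)$-guarantees
of $k$-fold compositions by the fast Fourier transform. The exact and the
computed values of $\delta$ are weighted sums over the same $k$-tuples of
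privacy losses. We bound the difference of the summands by products of functions
of one variable, and summing gives the theorem with a smaller constant. The proof
uses no intermediate distributions, recursion or coupling. The same lines cover
unnormalised distributions with unbounded support, which is the form needed for
the subsampled Gaussian mechanism.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{dwork2006} degrades under composition, and an
accountant has to determine by how much. The privacy loss distribution (PLD) gives
the exact answer in terms of a convolution power~\citep{meiser2018,sommer2019},
which the Fourier accountant of \citet{koskela2020} approximates by the fast
Fourier transform (FFT) on an interval $[-L,L)$. The main theorem of
\citet[Thm.~10]{koskela2021} bounds the error of this approximation by the moment
generating function of the PLD, and so turns the output into a rigorous guarantee.

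The original proof passes through a truncated convolution and then a periodised
one. It estimates three errors separately: a tail, a periodisation error summed
over all periods, and a truncation error controlled by recursion on $k$.
\citet[Thm.~7]{koskela2021het} improve the constant and allow different mechanisms
in the composition. They also split the error, and they treat PLDs that leave
$[-L,L)$ by a separate bound.

The simplest analysis we know is the coupling analysis of \citet{gopi2021} and
\citet{ghazi2022}, developed for closely related accountants. It uses the fact
that the FFT adds privacy losses modulo $2L$, so that wrap-around is harmless while
their sum stays in the interval. This fact is classical in numerical
probability~\citep{grubel1999} and appears again in~\citet{takagi2026}. We use it
too. However, we do not build a chain of approximating distributions. We compare
two functions, one tuple of losses at a time, and a single product of hyperbolic
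cosines accounts for all the truncation.

Sections 2 and 3 fix the definitions, and Section 4 describes the accountant.
Section 5 states the error bounds and compares the argument with the coupling
analysis. Section 6 gives two examples. The proofs are in the appendices and rely
on no cited result.

\paragraph{Our Contribution.} This paper gives:
\begin{itemize}
\item A proof of Theorem 10 of \citet{koskela2021} by summing one pointwise
inequality.
\item A sharper bound, which has no geometric sums and treats the two signs of
the error separately.
\item The theorem for arbitrary non-negative weights on the infinite grid, by the
same proof and without a union bound over the $k$ mechanisms.
\end{itemize}

\section{Differential Privacy}

Fix a symmetric neighbouring relation $\sim$ on data sets, a number $\veps>0$
and an integer $k\geq1$.

\begin{defn}
A mechanism $\mathcal{M}$ is $(\veps,\delta)$-DP if
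\begin{equation}\label{eq:dp}
\mathbb{P}(\mathcal{M}(X)\in E)\leq \ee^{\veps}\,\mathbb{P}(\mathcal{M}(Y)\in E)+\delta
\end{equation}
for all $X\sim Y$ and all measurable $E$. The least such $\delta$ is called tight.
\end{defn}

\section{Privacy Loss Distribution}

Let $P$ and $Q$ be the probability mass functions of the discrete outputs
$\mathcal{M}(X)$ and $\mathcal{M}(Y)$.

\begin{defn}
The PLD of $(P,Q)$ gives to $s\in\mathbb{R}$ the weight $\omega(s)=\sum P(t)$,
summed over those $t$ with $P(t)=\ee^sQ(t)>0$. The remaining mass is
$\delta(\infty)=\sum_{Q(t)=0}P(t)$.
\end{defn}

For a tuple $\bs=(s_1,\ldots,s_k)$ we write
\[
S=s_1+\cdots+s_k,\qquad w(\bs)=\omega(s_1)\cdots\omega(s_k).
\]
Expanding a $k$th power gives the \emph{product rule}
\begin{equation}\label{eq:product}
\sum_{\bs}w(\bs)\prod_{i=1}^k f(s_i)=\Big(\sum_s\omega(s)f(s)\Big)^k,
\end{equation}
valid if $f$ is non-negative, or complex with finite support. Define
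\begin{equation}\label{eq:delta}
g(t)=\max\{0,\,1-\ee^{\veps-t}\},\qquad
\delta(\veps)=c+\sum_{\bs}w(\bs)\,g(S),
\end{equation}
where $c=1-(1-\delta(\infty))^k$. The sum is the integral of $g$ against the
$k$-fold convolution of $\omega$. The next lemma, due to \citet{sommer2019},
explains why $\delta(\veps)$ is called the tight bound for $\omega$.

\begin{lem}\label{lem:tight}
For the $k$-fold non-adaptive composition of $\mathcal{M}$ and the ordered pair
$(X,Y)$, the least $\delta$ for which \eqref{eq:dp} holds for all $E$ is
$\delta(\veps)$.
\end{lem}

The guarantee of the composition is the supremum over ordered neighbouring pairs.
As in \citet{koskela2021}, the error analysis concerns one fixed $\omega$. From
now on $\omega$ may be any summable family of non-negative weights, and
\eqref{eq:delta} defines $\delta(\veps)$ for a given $\delta(\infty)$.

\section{Fourier Accountant for Discrete-Valued Mechanisms}

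Let $L>0$, let $n$ be a positive even integer, and put $\Delta x=2L/n$. The grid is
\[
X_n=\{x_0,\ldots,x_{n-1}\}=\Delta x\,\mathbb{Z}\cap[-L,L),
\qquad x_\ell=-L+\ell\Delta x .
\]
We assume that $\omega$ is supported on $\Delta x\,\mathbb{Z}$, and all tuples
below range over $(\Delta x\,\mathbb{Z})^k$. The discrete Fourier transform and
its inverse are
\[
(\mathcal{F}v)_j=\sum_{\ell=0}^{n-1}v_\ell\,\ee^{-2\pi\ii j\ell/n},\qquad
(\mathcal{F}^{-1}v)_\ell=\frac1n\sum_{j=0}^{n-1}v_j\,\ee^{2\pi\ii j\ell/n}.
\]
Let $D$ exchange the two halves of a vector of length $n$.

\paragraph{Algorithm 1 \citep{koskela2021}.} In exact arithmetic:
\begin{enumerate}
\item Form $a=(\omega(x_0),\ldots,\omega(x_{n-1}))$, ignoring any weights
outside $X_n$.
\item Compute $b=D\mathcal{F}^{-1}\big((\mathcal{F}Da)^{\odot k}\big)$, where the
power is taken entrywise.
\item Return $\wt\delta(\veps)=c+\sum_{\ell=0}^{n-1}g(x_\ell)\,b_\ell$.
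\end{enumerate}

Let $\wt g$ be the $2L$-periodic function that agrees with $g$ on $[-L,L)$. Let
$\chi(\bs)=1$ if every $s_i$ lies in $X_n$, and $\chi(\bs)=0$ otherwise. The
wrap-around property of the FFT puts the output in the same form as
\eqref{eq:delta}.

\begin{lem}\label{lem:fft}
$\displaystyle\wt\delta(\veps)=c+\sum_{\bs}w(\bs)\,\chi(\bs)\,\wt g(S).$
\end{lem}

\section{Error Analysis}

By \eqref{eq:delta} and Lemma~\ref{lem:fft}, the error is exactly
\begin{equation}\label{eq:error}
\delta(\veps)-\wt\delta(\veps)=\sum_{\bs}w(\bs)\,d(\bs),
\qquad d(\bs)=g(S)-\chi(\bs)\,\wt g(S).
\end{equation}

\subsection{Pointwise Bound}

We enclose $d$ between functions that the product rule can sum. The only
properties of $g$ needed are that it is non-decreasing and takes values in $[0,1]$.

\begin{lem}\label{lem:pointwise}
For every $\lambda>0$ and every tuple $\bs$,
\begin{equation}\label{eq:pointwise}
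-\ee^{-\lambda S}\;\leq\;\ee^{\lambda L}\,d(\bs)\;\leq\;
\ee^{\lambda S}+2\big(1-\chi(\bs)\big)\prod_{i=1}^k\cosh(\lambda s_i).
\end{equation}
\end{lem}

\subsection{Total Error}

Fix $\lambda>0$ and write
\[
A=\ee^{\alpha^+(\lambda)}=\sum_s\omega(s)\,\ee^{\lambda s},\qquad
B=\ee^{\alpha^-(\lambda)}=\sum_s\omega(s)\,\ee^{-\lambda s}.
\]
We assume that $A$ and $B$ are finite. If $\omega$ is supported on $X_n$, this
holds for every $\lambda$. Summing \eqref{eq:pointwise} gives our main estimate.

\begin{thm}\label{thm:main}
For non-negative weights $\omega$ on $\Delta x\,\mathbb{Z}$,
\[
-B^k\,\ee^{-\lambda L}\;\leq\;\delta(\veps)-\wt\delta(\veps)\;\leq\;
(2A^k+B^k)\,\ee^{-\lambda L}.
\]
If $\omega$ is supported on $X_n$, then $2A^k+B^k$ can be replaced by $A^k$.
\end{thm}

For $\omega$ supported on $X_n$, the following is Theorem 10 of
\citet{koskela2021}. The fractions are read as limits when $A=1$ or $B=1$.

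\begin{cor}\label{cor:original}
For non-negative weights $\omega$ on $\Delta x\,\mathbb{Z}$,
\[
\big|\delta(\veps)-\wt\delta(\veps)\big|\leq
\bigg(\frac{2A^{k+1}-A^k-A}{A-1}+\frac{B^{k+1}-B}{B-1}\bigg)
\frac{\ee^{-\lambda L}}{1-\ee^{-\lambda L}}.
\]
\end{cor}

\begin{remark}
Lemma~\ref{lem:pointwise} does not involve the weights. For different PLDs
$\omega_1,\ldots,\omega_k$ on $X_n$, take $w(\bs)=\prod_i\omega_i(s_i)$ and replace
the $k$th powers in $c$, in \eqref{eq:product} and in Algorithm~1 by products. The
same proof gives
\[
-\prod\nolimits_iB_i\leq
\ee^{\lambda L}\big(\delta(\veps)-\wt\delta(\veps)\big)\leq\prod\nolimits_iA_i,
\]
which implies Theorem 7 of \citet{koskela2021het}.
\end{remark}

\subsection{Connection to the Coupling Analysis}

Suppose first that $\omega$ is a probability distribution on $X_n$. The total
variation distance between the true and the circular sum is then at most the
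probability that the true sum leaves the interval \citep[Sec.~3.1]{ghazi2022}. That
paper and \citet{gopi2021} estimate this probability from the privacy curve. Two
Chernoff bounds, of the kind used to size the FFT in Google's accounting
library~\citep{google2020}, would instead give the error bound
$(A^k+B^k)\ee^{-\lambda L}$. In this special case our proof is that reasoning
condensed into one inequality, and the gain is modest: keeping the sign replaces
the sum by a maximum.

The larger saving comes when $\omega$ extends beyond $X_n$, as it does where
\citet[Sec.~6.3]{koskela2021} apply their theorem. The coupling analysis requires
a probability distribution. It conditions each loss on lying in the interval and
couples the conditioned losses to the original ones, at a cost of $k$ times the
probability of leaving it. It then couples the conditioned sum to the circular sum,
compares the tails of the conditioned and original sums, and joins the couplings
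by a triangle inequality. Here the conditioning, the extra coupling and the tail
comparison are all replaced by the observation that
\[
\max_i|s_i|\geq L\quad\Longrightarrow\quad
2\prod\nolimits_i\cosh(\lambda s_i)\geq\ee^{\lambda L}.
\]
No normalisation is needed, and no factor $k$ appears.

The product is the moment generating function of $\pm s_1\pm\cdots\pm s_k$ with
independent uniform signs. The observation is thus a relative of symmetrisation
and of L\'evy's inequality for the largest summand \citep[Prop.~2.3]{ledoux1991}.
We know of no earlier use of it in privacy accounting.

\section{Examples}

\subsection{A Constant Privacy Loss}

Let $k\geq2$ and $L>\veps$, and let $2k$ divide $n$. The PLD of $P=(1,0)$ and
$Q=(\ee^{-L/k},1-\ee^{-L/k})$ is a unit weight at $L/k\in X_n$. Here $S=L$ and
$\wt g(L)=g(-L)=0$, so the error is $1-\ee^{\veps-L}$, while
$A^k\ee^{-\lambda L}=1$. Letting $L\to\infty$ shows that the upper bound
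$A^k\ee^{-\lambda L}$ in Theorem~\ref{thm:main} cannot be improved by a constant
factor.

\subsection{The Subsampled Gaussian Mechanism}

The PLD of this mechanism has a density $p$ with unbounded support, and its
$\delta(\veps)$ is the integral of $g(S)$ against $p(s_1)\cdots p(s_k)$.
\citet{koskela2021} replace $p$ by the weights
\[
\omega_{\min}(s)=\Delta x\min_{[s,\,s+\Delta x]}p,\qquad
\omega_{\max}(s)=\Delta x\max_{[s-\Delta x,\,s]}p,\qquad
s\in\Delta x\,\mathbb{Z}.
\]
The first moves the mass of each cell to the left and can only decrease it. The
second moves it to the right and can only increase it. As $g$ is non-negative and
non-decreasing, $\delta_{\min}(\veps)\leq\delta(\veps)\leq\delta_{\max}(\veps)$.
Neither family is normalised or confined to $X_n$, but Theorem~\ref{thm:main}
applies to both. For each $\lambda>0$ at which their moments are finite,
\[
\wt\delta_{\min}(\veps)-B_{\min}^k\,\ee^{-\lambda L}\;\leq\;\delta(\veps)\;\leq\;
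\wt\delta_{\max}(\veps)+(2A_{\max}^k+B_{\max}^k)\,\ee^{-\lambda L}.
\]

\section{Conclusions}

The error bound for the Fourier accountant follows from writing the error as one
sum and bounding each term by products. This removes the separate analyses of the
tail, the periodisation and the truncation, together with the geometric sums that
they produce. The resulting bound applies directly to the weights used for
continuous mechanisms.

\appendix

\section{Proofs for the Results of Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Write $P^k$ and $Q^k$ for the product distributions. The difference
$P^k(E)-\ee^\veps Q^k(E)$ is largest for $E=\{P^k>\ee^\veps Q^k\}$, where it equals
$\sum_{\mathbf t}\max\{0,P^k(\mathbf t)-\ee^\veps Q^k(\mathbf t)\}$. The outcomes
with $Q^k(\mathbf t)=0$ contribute $c$ in total. Any other outcome with
$P^k(\mathbf t)>0$ contributes $P^k(\mathbf t)\,g(S)$, where
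$s_i=\log(P(t_i)/Q(t_i))$. Grouping these outcomes by $\bs$ gives
\eqref{eq:delta}.
\end{proof}

\section{Proofs for the Results of Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:fft}]
The matrix $D$ shifts indices by $n/2$ modulo $n$, and
$2\pi(\ell-n/2)/n=\pi x_\ell/L$. Hence step 2 of the algorithm and the product rule
give
\[
b_\ell=\frac1n\sum_{j=0}^{n-1}\ee^{\pi\ii jx_\ell/L}
\Big(\sum_{s\in X_n}\omega(s)\,\ee^{-\pi\ii js/L}\Big)^k
=\sum_{\bs}w(\bs)\,\chi(\bs)\cdot\frac1n\sum_{j=0}^{n-1}\ee^{\pi\ii j(x_\ell-S)/L}.
\]
Since $\ee^{\pi\ii(x_\ell-S)/L}$ is an $n$th root of unity, the last average is $1$
if $x_\ell\equiv S\pmod{2L}$ and $0$ otherwise. For each $\bs$ exactly one grid
point satisfies this congruence, and there $g(x_\ell)=\wt g(S)$. Multiply by
$g(x_\ell)$ and sum over $\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
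We have $|d(\bs)|\leq1$. So when $d(\bs)\neq0$, it is enough to show that the bound
in \eqref{eq:pointwise} with the same sign as $d(\bs)$ has absolute value at least
$\ee^{\lambda L}$. Recall that $g$ is non-decreasing and that $\wt g(S)$ is its
value at the reduction of $S$ into $[-L,L)$.
\begin{itemize}
\item If $d(\bs)<0$, then $\wt g(S)>g(S)$, so the reduction moves $S$ up. Thus
$S<-L$ and $\ee^{-\lambda S}\geq\ee^{\lambda L}$.
\item If $d(\bs)>0$ and $\chi(\bs)=1$, then $\wt g(S)<g(S)$, so the reduction moves
$S$ down. Thus $S\geq L$ and $\ee^{\lambda S}\geq\ee^{\lambda L}$.
\item If $d(\bs)>0$ and $\chi(\bs)=0$, then some $|s_i|\geq L$. As $\cosh\geq1$, we
get $2\prod_i\cosh(\lambda s_i)\geq2\cosh(\lambda L)\geq\ee^{\lambda L}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:pointwise} by $w(\bs)\geq0$ and sum over $\bs$. By
\eqref{eq:error}, the product rule and $1-\chi\leq1$,
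\[
-B^k\leq\ee^{\lambda L}\big(\delta(\veps)-\wt\delta(\veps)\big)
\leq A^k+2\Big(\frac{A+B}{2}\Big)^k\leq 2A^k+B^k,
\]
where the last step is the convexity of $t\mapsto t^k$ on $[0,\infty)$. If $\omega$
is supported on $X_n$, then $(1-\chi)w=0$, and only $A^k$ remains on the right.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The bracket in the corollary equals
\[
A^k+\sum_{j=1}^kA^j+\sum_{j=1}^kB^j\;\geq\;2A^k+B^k,
\]
and $0<1-\ee^{-\lambda L}<1$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
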